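# Sharp exponents for the fastest relaxation in Lévy-Rosenzweig-Porter ensembles with limited independence

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Lévy-Rosenzweig-Porter ensemble with tail index $1<\mu<2$, hopping scale $h_0$ and band width $W$, the return probability decays at the rate $\Gamma_0\sim W(h_0/W)^{\mu/(\mu-1)}$. We determine how much faster it can decay if the off-diagonal elements keep their distribution but are correlated with each other. The diagonal disorder is i.i.d., independent of the hopping, and has a bounded, continuous, positive density. All results concern the exponent of $h_0/W\to0$.

If the joint density of any $k$ elements is at most a fixed constant $A>1$ times the product density, the largest possible rate has the exponent $\min\{\mu/(\mu-1),\,2k\}$. If any $k\ge2$ elements are exactly independent, the exponent is $\min\{\mu/(\mu-1),\,2k-2+4/\mu\}$. In both cases we prove a lower bound on the relaxation time, uniformly in the matrix size, and construct large matrices whose time-averaged return probability attains it. In particular, pairwise independence excludes relaxation that is faster than $\Gamma_0$ by a power of $W/h_0$ if and only if $\mu\ge\sqrt5-1$.

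## 1 Introduction

Ideas from Anderson localisation [1] are often applied to an interacting system by viewing its Hamiltonian as a hopping problem in Fock space [2,3]. The hopping amplitudes are then usually replaced by independent random variables. This is a drastic step, since the true amplitudes are exponentially many functions of a few microscopic couplings. At best, one may hope that small groups of them look independent.

The power-law statistics of many-body resonances [4] have drawn attention to the Lévy-Rosenzweig-Porter (LRP) ensemble [5,6], which is a Lévy matrix [7] with strong diagonal disorder. Its typical level width $\Gamma_0$ was estimated in Refs. [5,6]. Lunkin and Tikhonov [8] then calculated the correlations of the local density of states and the return probability, and found that both are universal functions in units of $\Gamma_0$. Their calculation uses the independence of all matrix elements.

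The aim of this paper is to find how far that assumption can be weakened before relaxation faster than $\Gamma_0$ becomes possible. Correlated hopping is known to be able to localise states [9], but our question has the opposite sign. The fractional moment bounds of Aizenman and Molchanov [10] allow arbitrary hopping matrices. They require small absolute row sums, however, and these sums diverge with the matrix size for $\mu>1$. Limited independence has been studied for random graphs and percolation [11,12]. We are not aware of earlier bounds on the relaxation rate under such an assumption.

We find the exact exponent of the fastest relaxation for every order $k$ of independence. The distribution of a single element only limits the rate to $h_0^2/W$, which is much larger than $\Gamma_0$. Bounded pair correlations restore the limit $\Gamma_0$ precisely for $\mu\ge4/3$, and exact pairwise independence does so precisely for $\mu\ge\sqrt5-1$. No fixed $k$ is sufficient for all $\mu$.

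Section 2 introduces the model and states the result. In Section 3 we bound the distribution of the level widths, and in Section 4 we deduce the lower bound on the relaxation time. Section 5 constructs the ensembles that attain it. Section 6 gives a qualitative discussion. Two technical steps are placed in the Appendices.

## 2 Preliminaries

### 2.1 Model

We set $W=1$, write $h=h_0/W$, and consider the $N\times N$ matrix

$$H=H_D+H_L. \tag{1}$$

The matrix $H_D$ is diagonal. Its entries $\xi_j$ are i.i.d. with a fixed density $P_D$ that is continuous, everywhere positive and bounded by $\rho$. The Gaussian density is an example.

The matrix $H_L$ is real symmetric, has zero diagonal and is independent of $H_D$. Each element $H_{jl}$, $j<l$, has the symmetric Pareto density $P_L$ used in the simulations of Ref. [8]:

$$\Pr(|H_{jl}|>x)=\min\{1,\lambda(x)/N\},\qquad \lambda(x)=(h/x)^\mu,\qquad 1<\mu<2. \tag{2}$$

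Fix an integer $k\ge1$ and a constant $A>1$, and let $N>k$. We consider two classes of such ensembles.

- In the class $\mathcal B_k$, the joint density of any $k$ distinct elements is at most $A$ times the product of their densities.
- In the class $\mathcal I_k\subset\mathcal B_k$, any $k$ distinct elements are independent.

Nothing else is assumed about the moduli or the signs of the elements.

### 2.2 Return probability

We denote ensemble averages by $\langle\ldots\rangle$. Averages and probabilities of local quantities include a uniform choice of the site. The return probability and its time average are

$$R(t)=\big\langle|(e^{-iHt})_{jj}|^2\big\rangle,\qquad \bar R(t)=\frac1t\int_0^\infty e^{-u/t}R(u)\,du. \tag{3}$$

Put $\nu=\mu/(\mu-1)$, so that $\Gamma_0\sim h^\nu$, and define

$$\alpha=\begin{cases}\min\{\nu,\;2k\}&\text{for }\mathcal B_k,\ k\ge1,\\[2pt] \min\{\nu,\;2k-2+4/\mu\}&\text{for }\mathcal I_k,\ k\ge2.\end{cases} \tag{4}$$

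**Theorem.** *Fix one of the classes in Eq. (4), and fix $0<\varepsilon<1$.*

*(a) As $h\to0$, we have $R(t)\to1$ uniformly in $0\le t\le h^{-\alpha+\varepsilon}$, in $N$, and over all ensembles in the class.*

*(b) For every small $h$ the class contains a sequence of ensembles, with $N\to\infty$, such that*

$$\lim_{h\to0}\ \limsup_{N\to\infty}\ \bar R(h^{-\alpha-\varepsilon})=0.$$

*For $\mathcal B_k$ they can be chosen so that the joint density of any $k$ elements is $1+o(1)$ times the product density, uniformly in its arguments, in the same order of limits.*

Below, $h$ is always small enough. Positive constants $C,c$ may depend on the fixed parameters, but not on $h$, $N$ or the ensemble.

### 2.3 Green function and level width

Let $z=E+i\eta$ with $\eta=1/(2t)\le1/2$, and let $G=(H-z)^{-1}$. We write $G^J$ for the Green function of $H$ restricted to a set of sites $J$, and $G^{\hat j}$ when only the site $j$ is removed. Vectors on which $G^J$ acts are restricted to $J$. If $v_j$ is the $j$th row of $H_L$, then

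$$G_{jj}=\frac1{\xi_j-z-\Sigma_j},\qquad \Sigma_j=v_j^{T}G^{\hat j}v_j,\qquad \gamma_j:=\operatorname{Im}\Sigma_j=\eta\|G^{\hat j}v_j\|^2. \tag{5}$$

We call $\gamma_j$ the level width. Since $\Sigma_j$ does not depend on $\xi_j$, integration over $\xi_j$ gives Wegner's bound [13]:

$$\langle\operatorname{Im}G_{jj}\rangle_{\xi_j}=(\eta+\gamma_j)\langle|G_{jj}|^2\rangle_{\xi_j}\le\pi\rho. \tag{6}$$

By the Plancherel identity, $\bar R(t)=(\eta/\pi)\int\langle|G_{jj}|^2\rangle\,dE$. Also, $\pi^{-1}\int\operatorname{Im}G_{jj}\,dE=1$. Hence, for any $L\ge2$,

$$1-\bar R(t)\le\rho\int_{-L}^{L}\Big\langle\frac{\gamma_j}{\eta+\gamma_j}\Big\rangle dE+r_L,\qquad \bar R(t)\le\rho\int_{-L}^{L}\Big\langle\frac{\eta}{\eta+\gamma_j}\Big\rangle dE+r_L, \tag{7}$$

where $r_L=\pi^{-1}\int_{|E|>L}\langle\operatorname{Im}G_{jj}\rangle\,dE$. The spectral measure at $j$ has second moment $\xi_j^2+\|v_j\|^2$. Chebyshev's inequality and Eq. (2) therefore give

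$$r_L\le\langle\min\{1,4\xi_j^2/L^2\}\rangle+CL^{-\mu}+C/L.$$

This tends to zero as $L\to\infty$, uniformly in $h$, $N$ and the ensemble. It is thus enough to compare $\gamma_j$ with $\eta$ at fixed $L$. From now on, constants may depend on $L$.

## 3 The distribution of the level widths

This section prepares the proof of part (a). If $k\ge\nu/2$, both exponents in Eq. (4) equal $\nu$, and the claim for $\mathcal I_k$ follows from that for $\mathcal B_k$. Two cases remain:

- **Case I:** the class $\mathcal B_k$.
- **Case II:** the class $\mathcal I_k$ with $2\le k<\nu/2$.

Put $q=\mu(1-1/k)$. In Case II we have $1/2<q<2-\mu<1$.

We take $t=h^{-\alpha+\varepsilon}$ and introduce

$$\delta=\frac{\varepsilon(\mu-1)}{64k},\qquad \Lambda=h^{-\delta},\qquad x_0=h^{2\delta},\qquad s_0=h^{\alpha/2},\qquad s_*=h^{\delta/2}\sqrt\eta. \tag{8}$$

Note that $s_*\ge h^{-\varepsilon/4}s_0$ and $s_0\ge h^{\nu/2}$. A bond is called *strong* if $|H_{jl}|>x_0$, and *weak* otherwise.

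### 3.1 Large elements in a row

Let $D_j(x)$ be the number of $l\ne j$ with $|H_{jl}|>x$. Let $Z_j(x)$ equal $D_j(x)$ if $D_j(x)>2\lambda(x)+2k$, and zero otherwise. Define

$$\sigma(x)=\begin{cases}(h/x)^\mu&\text{in Case I},\\ \min\{(h/x)^\mu,(h/x)^q\}&\text{in Case II}.\end{cases} \tag{9}$$

We claim that

$$D_j(x)\le2\lambda(x)+2k+Z_j(x),\qquad \langle Z_j(x)^k\rangle^{1/k}\le C\sigma(x). \tag{10}$$

Indeed, $Z^k\le2^kD(D-1)\cdots(D-k+1)$, and the mean of the right-hand side is at most $2^kA\lambda^k$. In Case II with $\lambda\ge1$, we use instead $Z^k\le4D^{k-2}(D-\langle D\rangle)^2$. This is a polynomial of degree $k$ in $D$, so its mean is the same as for a binomial variable. By the Cauchy–Schwarz inequality that mean is at most $C\lambda^{k-1}$, which proves Eq. (10).

The effect of a bond of modulus $x$ will be measured by the increasing function

$$f(x;b,s)=\min\{1,\;x^2/s^2,\;xb/s\}. \tag{11}$$

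Put $\Theta_0(b,s)=\int_0^\infty\lambda\,\partial_xf\,dx$ and $\Theta(b,s)=\int_0^\infty\sigma\,\partial_xf\,dx$. Integration by parts shows that these integrals grow when $f$ is replaced by a larger increasing function. Dropping the first entry of the minimum, and then the second one instead, gives

$$\Theta\le\Theta_0\le C(h/s)^\mu b^{2-\mu},\qquad\quad \Theta\le C(hb/s)^q\quad\text{in Case II}. \tag{12}$$

The sum of $f$ over the weak bonds of a row is at most $\int_0^{x_0}D_j\,\partial_xf\,dx$. Eq. (10) and Minkowski's inequality yield

$$\sum_{l\ \mathrm{weak}}f(|H_{jl}|;b,s)\le2\Theta_0(b,s)+2kf(x_0;b,s)+U_j,\qquad\langle U_j^k\rangle^{1/k}\le C\Theta(b,s), \tag{13}$$

where $U_j=\int_0^\infty Z_j\,\partial_xf\,dx$.

### 3.2 A cavity inequality

For correlated hopping the off-diagonal terms in $\Sigma_j$ cannot be dropped. We replace the cavity equation by inequalities that hold for every fixed $H_L$.

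Fix $H_L$, and let $[\ldots]$ denote the average over $H_D$ and over $E$ uniform in $[-L,L]$. For any vector $v$ we have $\int\eta\|G^Jv\|^2dE=\pi\|v\|^2$. Therefore

$$\sqrt\eta\,\big[\|G^Jv\|\big]\le\|v\|. \tag{14}$$

Let $w_j$ be the row $v_j$ with its strong bonds removed. Define

$$b_j=\sqrt\eta\,\max_{J\ni j}\big[\|G^J|j\rangle\|\big]\le1,\qquad \kappa_j=\sqrt\eta\,\max_{J}\big[\|G^Jw_j\|\big]. \tag{15}$$

These numbers depend only on $H_L$. If $j$ has no strong bonds, Eq. (5) gives $[\sqrt{\gamma_j}]\le\kappa_j$.

The connected components of the graph of strong bonds will be called clusters. If the cluster $\mathcal C$ of $j$ has at most $k$ sites, then

$$b_j\le\ell\Big(\sqrt\eta+\sum_{i\in\mathcal C}\kappa_i\Big),\qquad \ell=C\ln(1/h). \tag{16}$$

This is proved in Appendix A by averaging over the site energies of the cluster, in the spirit of Ref. [10].

In the other direction, for every $s>0$,

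$$\kappa_j>s\quad\Longrightarrow\quad\sum_{l\ \mathrm{weak}}f(|H_{jl}|;b_l,s)\ge\tfrac14. \tag{17}$$

To see this, split the weak bonds according to whether $|H_{jl}|\le sb_l$. Apply Eq. (14) to the first group and the triangle inequality to the second:

$$\kappa_j\le\Big(\sum_{|H_{jl}|\le sb_l}H_{jl}^2\Big)^{1/2}+\sum_{|H_{jl}|>sb_l}|H_{jl}|\,b_l .$$

If the sum in Eq. (17) is below $1/4$, none of its terms equals $1$. The right-hand side is then at most $s/2+s/4$.

### 3.3 The self-consistency inequality

We now average over $H_L$. Put $\mathcal P(s)=\Pr(\kappa_j>s)$ and $p(b)=\Pr(b_j>b)$.

A site whose cluster has more than $k$ sites belongs to a tree of $k$ strong bonds. This has probability at most $C\lambda(x_0)^k\le Ch^{k\mu-4k\delta}$. Eq. (16) then gives

$$p(b)\le k\,\mathcal P\Big(\frac b{2k\ell}\Big)+Ch^{k\mu-4k\delta}\qquad\text{for }b\ge2\ell\sqrt\eta. \tag{18}$$

Next we claim that, for $s_*\le s\le1$,

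$$\mathcal P(s)\le C\Lambda^k\Theta(s,s)^k+C\sum_b\Big\{\big(1+\Theta_0(b,s)\big)p(b)+\Theta(b,s)\,p(b)^{1-1/k}\Big\}, \tag{19}$$

where $b$ runs over the numbers $2^i\Lambda s<1$, $i\ge0$. All these $b$ are in the range of Eq. (18).

Suppose that $\kappa_j>s$. By Eq. (17), either the sites with $b_l\le\Lambda s$ or those with $b_l>\Lambda s$ contribute at least $1/8$ to the sum.

For the first group, apply Eq. (13) to row $j$ with $b=\Lambda s$. Its first two terms tend to zero, because

$$\Theta_0(\Lambda s,s)\le C\Lambda\,(h^{\nu/2}/s)^{2(\mu-1)}\le Ch^{\varepsilon(\mu-1)/2-\delta},\qquad f(x_0;\Lambda s,s)\le h^\delta.$$

Hence $U_j\ge1/16$. By Markov's inequality this has probability at most $C\Theta(\Lambda s,s)^k\le C\Lambda^k\Theta(s,s)^k$.

For the second group, we bound the mean of the contribution. Since $H_L$ is symmetric and $j$ is uniform, we may exchange $j$ and $l$. The mean becomes

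$$\Big\langle\mathbf 1(b_j>\Lambda s)\sum_{l\ \mathrm{weak}}f(|H_{jl}|;b_j,s)\Big\rangle .$$

On the event $b<b_j\le2b$ we have $f(x;b_j,s)\le2f(x;b,s)$. Eq. (13) and Hölder's inequality now give the term of Eq. (19) with this $b$. No independence between $b_j$ and the row is needed. This proves Eq. (19).

### 3.4 Solution

Define

$$F(s)=\begin{cases}(s_0/s)^\mu&\text{in Case I},\\ (s_0/s)^\mu+h^{(k-1)\mu}\sigma(s)&\text{in Case II}.\end{cases} \tag{20}$$

This function is decreasing, $F(1)\ge h^{k\mu}$, and $F(s/u)\le u^\mu F(s)$ for $u\ge1$. Its main property is

$$\Theta_0(b,s)F(b)+\Theta(b,s)F(b)^{1-1/k}\le CF(s)\qquad\text{for }s_0\le s\le b\le1. \tag{21}$$

*Case I.* Here $\Theta=\Theta_0$ and $F(b)\le1$. By Eq. (12) it suffices to check that $h^\mu b^{2-\mu}(s_0/b)^q\le s_0^\mu$. The left-hand side is monotone in $b$. At $b=s_0$ the inequality says $s_0\ge h^{\nu/2}$, and at $b=1$ it says $s_0\ge h^k$. Both hold by Eq. (4).

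*Case II.* Here $s_0\le h^k$, so $F(b)\le2(h^k/b)^\mu$. Eq. (12) and $q<2-\mu$ give

$$\Theta(b,s)F(b)^{1-1/k}\le Ch^{(k-1)\mu}\min\{(h/s)^\mu b^{2-\mu-q},\,(h/s)^q\}\le Ch^{(k-1)\mu}\sigma(s).$$

Since $q<2-\mu<\mu$, we also have $b^{2-\mu}\sigma(b)\le h^{2-\mu}$. Therefore

$$\Theta_0(b,s)F(b)\le Cs^{-\mu}\big(s_0^\mu h^\mu b^{2-2\mu}+h^{(k-1)\mu+2}\big)\le C(s_0/s)^\mu .$$

The last step uses $b\ge h^{\nu/2}$ and $s_0\ge h^{k-1+2/\mu}$. This proves Eq. (21).

Taking $b=s$ in Eq. (21) shows that $\Theta(s,s)^k\le CF(s)$. Let $M_n$ be the supremum of $\mathcal P(s)/F(s)$ over $\max\{s_*,\Lambda^{-n/2}\}\le s\le1$. The sum in Eq. (19) is empty at $s=1$, so $M_0\le C\Lambda^k$.

Now let $s$ be in the range defining $M_n$, $n\ge1$. For each $b$ in Eq. (19), the number $b/(2k\ell)$ lies between $\sqrt\Lambda\,s$ and $1$. Eq. (18) gives

$$p(b)\le C\ell^2\big(M_{n-1}+h^{-4k\delta}\big)F(b).$$

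There are at most $C\ell$ values of $b$. Eqs. (19) and (21) therefore imply

$$M_n\le C\ell^3\big(M_{n-1}+h^{-4k\delta}\big).$$

The scale $s_*$ is reached after at most $\lceil\alpha/\delta\rceil$ steps, a number independent of $h$. We conclude that

$$\Pr(\kappa_j>s)\le\ell^{C}h^{-4k\delta}F(s),\qquad s_*\le s\le1. \tag{22}$$

## 4 Lower bound on the relaxation time

In Case II we have $h^{(k-1)\mu}\sigma(s)\le(h^{k+1}/s)^q\le(s_0/s)^q$, with $q>1/2$. Thus $F(s_*)\le2h^{\varepsilon/8}$ in both cases. Since $4k\delta<\varepsilon/16$, Eq. (22) gives $\Pr(\kappa_j>s_*)\to0$. The probability that $j$ has a strong bond is at most $\lambda(x_0)$, which also tends to zero.

For all remaining sites,

$$\Big[\frac{\gamma_j}{\eta+\gamma_j}\Big]\le\big[\sqrt{\gamma_j/\eta}\,\big]\le\frac{s_*}{\sqrt\eta}=h^{\delta/2}.$$

Letting $h\to0$ and then $L\to\infty$ in Eq. (7), we obtain $\bar R(h^{-\alpha+\varepsilon})\to1$.

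It remains to remove the time average. The function $R(u)$ is an average of $\cos\omega u$ over a probability distribution of energy differences $\omega$, and $\bar R(t)$ is the same average of $(1+\omega^2t^2)^{-1}$. The inequality $1-\cos x\le3x^2/(1+x^2)$ gives

$$1-R(u)\le3\big(1-\bar R(t)\big)\qquad\text{for }0\le u\le t.$$

All estimates were uniform in $N$ and in the ensemble. This proves part (a). ∎

## 5 Ensembles with the fastest relaxation

In this section we reset $\delta=\varepsilon/4$ and $t=h^{-\alpha-\varepsilon}$. The size $N$ is large at fixed $h$. If $\alpha=\nu$, we use the LRP ensemble with independent elements. Otherwise we plant a rare conducting core in the matrix.

### 5.1 The planted graph

Put

$$K=\lceil\ln(1/h)\rceil,\qquad \phi=h^{(k+\delta)\mu},\qquad m=\lfloor x_b^{-\mu}\rfloor,$$

where $x_b\le h$ will be chosen below. We use two windows for the modulus of an element: the *red* window $[K^{-3/4},2K^{-3/4}]$ and the *blue* window $[x_b,2x_b]$. Under $P_L$ they have probabilities $\lambda_r/N$ and $\lambda_b/N$, with

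$$h^\mu\le\lambda_r\le1,\qquad \lambda_b=(1-2^{-\mu})(h/x_b)^\mu\ge mh^\mu/2.$$

Let $P_r$ and $P_b$ be the density $P_L$ conditioned on these windows.

The coloured graph $\Pi$ has $n\le\phi N$ *core* vertices, joined by red edges into a $K$-regular graph. We let its girth tend to infinity with $n$, which is possible for even $n$ [14]. Each core vertex is also joined by blue edges to $m$ *satellites* of its own.

Let $\mathcal N_\tau(\mathcal G)$ be the number of subgraphs of $\mathcal G$ isomorphic to a coloured graph $\tau$. Suppose that $\tau$ is a tree with $i$ red and $j$ blue edges, where $1\le i+j\le k$. Every copy of $\tau$ in $\Pi$ contains a core vertex. Growing the copy from that vertex gives

$$\mathcal N_\tau(\Pi)\le CnK^im^j\le\zeta N\lambda_r^i\lambda_b^j,\qquad \zeta=CK^kh^{\delta\mu}\to0. \tag{23}$$

So $\Pi$ contains far fewer small trees than an independent matrix does.

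### 5.2 Almost independent elements

For the class $\mathcal B_k$, take $x_b=h^{k+\delta}$ and $N=n(m+1)$. Then $n\le\phi N$, as required. Place $\Pi$ on the $N$ sites uniformly at random. Let $\pi_r,\pi_b$ be the probabilities that a given pair of sites is a red or a blue edge.

Given the placement, draw the elements independently. Use $P_r$ on red edges, $P_b$ on blue edges, and

$$Q=\frac{P_L-\pi_rP_r-\pi_bP_b}{1-\pi_r-\pi_b} \tag{24}$$

on uncoloured pairs. Eq. (23) for a single edge shows that $Q/P_L=1+O(\zeta)$ uniformly. Thus $Q$ is a probability density, and each element has exactly the density $P_L$.

Now consider $k$ pairs of sites and expand their joint density according to their colours. The term in which all pairs are uncoloured is $1+O(\zeta)$ times the product density. In every other term the coloured pairs form a forest, because the girth exceeds $k$. By Eq. (23), a given nonempty coloured forest occurs with probability at most $C\zeta\prod_e(\lambda_e/N)$, where $\lambda_e$ is $\lambda_r$ or $\lambda_b$. Each coloured edge multiplies the density ratio by at most $N/\lambda_e$. These terms therefore contribute $O(\zeta)$.

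The joint density is $1+O(\zeta)$ times the product density, and the ensemble belongs to $\mathcal B_k$.

### 5.3 Exactly independent elements

For the class $\mathcal I_k$, take $x_b=h$, and let $n$ be the largest even integer not exceeding $\phi N$. Now $\lambda_b=1-2^{-\mu}$.

Start from a graph $\mathcal G$ in which pairs are independently red, blue or uncoloured, with probabilities $\lambda_r/N$ and $\lambda_b/N$ for the two colours. We insert $\Pi$ without changing the count of any small subgraph.

Let $\tau,\tau'$ run over coloured trees with at most $k$ edges, including the single vertex. Consider the linear system

$$\mathcal N_\tau(\Pi)+\sum_{\tau'}d_{\tau'}\,\mathcal N_\tau(\tau')=0. \tag{25}$$

It is triangular with unit diagonal, so its solution consists of integers. A tree containing $\tau$ has at least as many red edges as $\tau$. Solving from the largest trees downwards, and using Eq. (23) and $n(m+1)\le\zeta N$, we find

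$$|d_\tau|\le C\zeta N\lambda_r^{i(\tau)},$$

where $i(\tau)$ is the number of red edges.

On the other hand, the usual first and second moment calculation shows that the number of components of $\mathcal G$ isomorphic to $\tau$, divided by $N$, converges in probability to

$$\frac{\lambda_r^i\lambda_b^j\,e^{-(i+j+1)(\lambda_r+\lambda_b)}}{|\operatorname{Aut}\tau|}\ge c\lambda_r^i.$$

With probability tending to one, we can therefore do the following. Add $\Pi$ as a disjoint piece. Add $d_\tau$ components of type $\tau$ when $d_\tau>0$, and delete $|d_\tau|$ of them when $d_\tau<0$. In the exceptional case, leave $\mathcal G$ unchanged. Call the result $\mathcal G'$.

By Eq. (25), $\mathcal G'$ has $N$ vertices and the same counts as $\mathcal G$ for all trees with at most $k$ edges. Counts of connected graphs that have a cycle and at most $k$ edges are also unchanged, by the girth condition.

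The same follows for disconnected graphs, by a counting argument going back to Whitney [15]. The product $\mathcal N_{\tau_1}\mathcal N_{\tau_2}$ is a fixed linear combination of the counts of all possible unions of $\tau_1$ and $\tau_2$. The disjoint union has a positive coefficient. Every other union has fewer components and no more edges, so induction on the number of components applies.

Finally, relabel $\mathcal G'$ uniformly at random. The probability that any given set of at most $k$ pairs carries prescribed colours depends only on the mean of the corresponding subgraph count. It is therefore the same as for $\mathcal G$. By inclusion and exclusion, the states of any $k$ pairs are exactly independent.

Given these states, draw the elements independently from $P_r$, from $P_b$, or from $P_L$ conditioned on avoiding both windows. The resulting ensemble belongs to $\mathcal I_k$.

### 5.4 Level widths

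Appendix B shows that, for all three ensembles, the limit $N\to\infty$ can be evaluated on a random tree. A negligible cut-off is made, which keeps all bonds of modulus between $\eta$ and $1$. On the tree the cavity equation is exact:

$$G_v=\frac1{\xi_v-z-\Sigma_v},\qquad \Sigma_v=\sum_{w\ \text{child of }v}H_{vw}^2G_w,\qquad\gamma_v=\operatorname{Im}\Sigma_v. \tag{26}$$

The tree is built from the limiting coloured component of the root. Each of its vertices carries a Poisson family of uncoloured bonds, and each such bond leads to an independent copy of the whole tree. The root is a satellite with probability $m/(m+1)$ in Section 5.2, and with probability $\phi m$ in Section 5.3. We fix $|E|\le L$, and all estimates below are uniform in $E$.

**Tightness.** Choose $r$ with $\max\{2/3,\mu/2\}<r<1$. Averaging over $\xi_w$ gives $\langle|G_w|^r\rangle_{\xi_w}\le C$. Given the bonds, the mean of $|\Sigma_v|^r$ is thus at most $C\sum_w|H_{vw}|^{2r}$.

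For a core vertex or a satellite, the coloured bonds contribute at most $K(2K^{-3/4})^{2r}+m(2x_b)^{2r}\le C$. The contribution of the uncoloured bonds is tight uniformly in $h$, because $2r>\mu$. Hence $\Sigma_v$ is uniformly tight for core vertices, for satellites and for the independent ensemble. Choose a constant $B$ with $\Pr(|\Sigma_v|>B)\le1/4$ in all these cases.

**One step of the recursion.** We use the growth of widths through resonances, a mechanism familiar from the Bethe lattice [16,17]. Say that a random subtree of one of the above types *has width $y$* if its root satisfies $\Pr(\eta+\gamma\ge y)\ge1/2$. Every such subtree has width $\eta$.

Suppose that $|\Sigma_w|\le B$, and put $g=\eta+\gamma_w$. Since $P_D$ is bounded below on compact sets, for any $a>0$ we have

$$\big\langle\min\{1,a\operatorname{Im}G_w\}\big\rangle_{\xi_w}\ge c\int_{-B-1}^{B+1}\min\Big\{1,\frac{ag}{\xi^2+g^2}\Big\}d\xi\ge c\min\{1,a,\sqrt{ag}\}. \tag{27}$$

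For the last inequality, integrate over $|\xi|\le g$ when $a\le g$, and over $|\xi|\le\min\{1,\sqrt{ag}\}$ otherwise.

Now let $v$ have $d$ children, or a Poisson number with mean $d$, that lead to independent subtrees of width $y$ through bonds of modulus at least $x$. If $\sqrt{yy'}\le x\le\sqrt{y'/y}$, then

$$\Pr(\gamma_v<y')\le\exp\big(1-c\,d\,x\sqrt{y/y'}\big). \tag{28}$$

To prove this, bound the probability by $\langle\exp(1-\gamma_v/y')\rangle$ and discard all other children. The average factorises over the chosen children. Then use $1-e^{-u}\ge\frac12\min\{1,u\}$ and Eq. (27) with $a=x^2/y'$.

**Independent elements.** This case recovers the scale of Refs. [5,6,8], and we include it for completeness. Suppose that the tree has width $y$, with $\eta\le y\le h^{\nu+\delta}$. Apply Eq. (28) with $y'=2y$ to the bonds in $[x,2x]$, where $x=\sqrt2\,y$. Then

$$d\,x\sqrt{y/y'}\ge c\,(h^\nu/y)^{\mu-1}\to\infty,$$

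so the tree also has width $2y$. Starting from $y=\eta$ and iterating, we find $\gamma\ge h^{\nu+\delta}$ at the root with probability $1-o(1)$.

**The core and the satellites.** A core vertex entered through a red bond has $K-1$ red children, whose subtrees are independent copies of its own. Suppose that these have width $y\le1/K$. Eq. (28) with $x=K^{-3/4}$ gives

$$\Pr(\gamma<2y)\le\exp(1-cK^{1/4})\to0.$$

Iteration shows that these subtrees have width $1/K$. Any core vertex therefore has $\gamma\ge1/K$ with probability $1-o(1)$. By tightness it also has $\operatorname{Im}G\ge K^{-2}$ with probability $1-o(1)$. A tree rooted at a satellite then satisfies

$$\gamma\ge x_b^2/K^2\qquad\text{with probability }1-o(1). \tag{29}$$

In Section 5.2 the root is a satellite with probability $1-o(1)$. Eq. (29) gives $\gamma\ge h^{2k+3\delta}$ with probability $1-o(1)$.

In Section 5.3 satellites are rare, and the root reaches them through uncoloured bonds. By Eq. (29), the corresponding subtrees have width $y=h^2/K^2$. Put $y'=h^{2k-2+4/\mu+3\delta}$ and $x=\sqrt{yy'}$. The interval $[x,2x]$ lies above $\eta$ and below both windows. The number of bonds in this interval that lead to satellites is Poisson, with mean $d\ge c\,\phi m(h/x)^\mu$. Hence

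$$d\,x\sqrt{y/y'}\ge c\,\phi m\,h^\mu\,y^{1-\mu/2}(y')^{-\mu/2}\ge cK^{-2}h^{-\delta\mu/2}\to\infty .$$

Eq. (28) gives $\gamma\ge y'$ at the root with probability $1-o(1)$.

### 5.5 Return probability

For each ensemble we have shown that $\gamma\ge h^{\alpha+3\varepsilon/4}$ with probability $1-o(1)$, whereas $\eta=h^{\alpha+\varepsilon}/2$. Thus $\langle\eta/(\eta+\gamma)\rangle\to0$ uniformly in $|E|\le L$. The second inequality in Eq. (7) holds on the tree by the same proof. Letting $h\to0$ and then $L\to\infty$ proves part (b). ∎

## 6 Discussion

The scale $\Gamma_0$ limits the rate of a whole class, up to an arbitrarily small power of $h_0/W$, exactly when $\alpha=\nu$. The resulting conditions are:

| $k$ | bounded correlations, $\mathcal B_k$ | exact independence, $\mathcal I_k$ |
|---|---|---|
| $1$ | never | never (same class) |
| $2$ | $\mu\ge4/3$ | $\mu\ge\sqrt5-1$ |
| $3$ | $\mu\ge6/5$ | $\mu\ge2/\sqrt3$ |
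| any $k\ge2$ | $\mu\ge 2k/(2k-1)$ | $(2k-3)\mu^2-(2k-6)\mu\ge4$ |

The values $1.4\le\mu\le1.6$ considered numerically in Ref. [8] lie in the range where bounded pair correlations are sufficient. Closer to $\mu=1$ the effect of correlations is large. At $\mu=1.1$ independent elements give the exponent $11$, while pairwise independent ones can give about $5.64$. The required order of independence diverges as $1/[2(\mu-1)]$.

The exponents have a simple qualitative explanation. In an independent matrix, a fraction $h^{k\mu}$ of the sites belongs to trees of $k$ bonds of order $W$. Statistics of $k$ elements cannot tell whether these trees are isolated or joined into a conducting network. They also allow each site of such a network to carry $h^{-\mu}$ times the usual number of bonds of size $x$. These bonds reach a finite fraction of all sites when $x\sim h^k$, and the golden rule then gives the rate $h^{2k}$.

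Exact pairwise independence also fixes the variance of the number of bonds in a row. This forbids such a large excess at $x\ll h$. The fastest route then has two steps: a typical site decays into a satellite, which decays into the core. Satellites have concentration $h^{(k-1)\mu}$ and width $h^2$. Inserting them into the self-consistency relation of Ref. [8] gives

$$\Gamma^{\mu/2}\sim h^\mu\,h^{(k-1)\mu}\,(h^2)^{1-\mu/2},$$

that is, $\Gamma\sim h^{2k-2+4/\mu}$. Part (a) shows that no other arrangement, including one with short loops or coherent signs, exceeds the larger of this rate and $\Gamma_0$ by a power of $1/h$.

Finally, we return to many-body problems. The core resembles the rare thermal inclusions of Ref. [18], although we do not claim that our ensembles arise from a local Hamiltonian. We have kept the diagonal disorder independent, and we have not studied the slowest possible relaxation or the shape of $R(t)$ at late times. Within this setting, the tail of the distribution of matrix elements does not determine the relaxation time. For $\mu$ close to $1$, neither do the joint statistics of any fixed number of elements.

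## Appendix A. Averaging over a cluster

We prove Eq. (16). Fix $J\ni j$ and $E$, and condition on all site energies outside $\mathcal C\cap J$. By the Schur complement formula, the block of $G^J$ on $\mathcal C\cap J$ is $(X-iY)^{-1}$. Here $X$ is $\operatorname{diag}(\xi_i)$ plus a fixed real symmetric matrix, and $Y\ge\eta$ is a fixed real symmetric matrix.

All bonds leaving $\mathcal C$ are weak. Thus $g=\|Y\|$ satisfies

$$\sqrt g\le\sqrt\eta\,\Big(1+\sum_{i\in\mathcal C}\|G^{J\setminus\mathcal C}w_i\|\Big). \tag{30}$$

Let $\Delta$ be the smallest modulus of an eigenvalue of $X$. Applying Eq. (6) to $X$ gives

$$\Pr(\Delta\le u)\le2u\,\langle\operatorname{tr}\operatorname{Im}(X-iu)^{-1}\rangle\le2\pi\rho ku.$$

If $\Delta>2g$, then $\|(X-iY)^{-1}\|\le2/\Delta$, so $\operatorname{Im}G^J_{jj}\le4g/\Delta^2$. This event contributes at most $C\sqrt g\,\ln(1/\eta)$ to the mean of $(\operatorname{Im}G^J_{jj})^{1/2}$.

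The event $\Delta\le2g$ has probability at most $Cg$. By the Cauchy–Schwarz inequality and Eq. (6), it contributes at most $C\sqrt g$.

Finally, $(\operatorname{Im}G^J_{jj})^{1/2}=\sqrt\eta\,\|G^J|j\rangle\|$. Insert Eq. (30), average over the remaining variables and maximise over $J$. This gives Eq. (16).

## Appendix B. The limit of large matrices

Delete all bonds whose modulus lies outside $[x_-,x_+]$. By Duhamel's formula, $R(u)$ changes by at most $2u/N$ times the mean trace norm of the deleted matrix. For the small bonds, bound the trace norm by $\sqrt N$ times the Hilbert–Schmidt norm. For the large bonds, bound it by the sum of the moduli of the entries. By Eq. (2), $\bar R(t)$ changes by at most

$$Ct\big(x_-^{1-\mu/2}+x_+^{1-\mu}\big).$$

We choose $x_-<\eta$ and $x_+>1$, independently of $N$, so that this is below $h$.

In each construction, the empirical distribution of finite coloured neighbourhoods converges in probability as $N\to\infty$. For the planted part this follows from the diverging girth. For the rest of $\mathcal G'$ it follows from the Poisson branching limit of $\mathcal G$ and the convergence of $d_\tau/N$.

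Given the colours, the retained uncoloured bonds are independent, have probability of order $1/N$, and have asymptotically uniform endpoints. Exploring any fixed number of generations from a uniform site therefore gives, in the limit, the tree described in Section 5.4.

The operator on this tree is almost surely essentially self-adjoint on finitely supported vectors, by Carleman's argument. At fixed $h$, the degrees have Poisson tails and the mean generation sizes grow at most exponentially. The largest degree in generation $n$ is therefore $O(n)$ almost surely. The hopping between generations $n$ and $n+1$ has norm $O(\sqrt n)$. If $H^*\psi=\pm i\psi$, and $\psi_n$ is the part of $\psi$ in generation $n$, summation by parts gives

$$\sum_{n'\le n}\|\psi_{n'}\|^2\le O(\sqrt n)\,\|\psi_n\|\,\|\psi_{n+1}\|.$$

Since $\sum_n\|\psi_n\|\|\psi_{n+1}\|$ is finite, this forces $\psi=0$. The same argument applies to every subtree, so Eq. (26) follows from the Schur complement formula.

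If self-adjoint operators converge on a core of a self-adjoint limit, they converge in the strong resolvent sense (see Ref. [19], Theorem 2.2, for the local form used here). Consequently, $(e^{-iHu})_{jj}$ converges in distribution to the return amplitude at the root. By dominated convergence, $\bar R(t)$ of the truncated matrix converges to its value on the tree.
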